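# Dimension-Free Identification of Sparse Latent Features in Well-Conditioned Nonlinear Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what is recovered when a generative prior with a sparse latent vector is learned from signals, or from their compressed measurements. The true latent vector has mean sparsity $s$ and Gaussian amplitudes. Its activations are independent, or are modulated smoothly and within a bounded factor by a shared Gaussian context. The true and learned generators are bi-Lipschitz on sparse vectors and have well-conditioned, slowly varying Jacobians. One constant $L$ controls these conditions.

We prove that every code with mean-squared reconstruction error $\varepsilon s$ has mean sparsity at least $(1-\eta)s$, where $\eta=CL^C\varepsilon^{1/360}$. If its mean sparsity is at most $(1+\varepsilon)s$, then its support equals the true support, after one fixed relabeling, up to $\eta s$ errors on average. The bound does not depend on the sparsity, the signal dimension or either latent dimension.

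Consequently, a global minimizer of an $\ell_0$-penalized training loss over a suitable class of such generators recovers the sparsity level and the active features. For independent activations, fixed $L$ and fixed accuracy, polynomially many samples suffice, with no parametric assumption on the generator. The results are statistical: we do not give an efficient training algorithm.

## 1 Introduction

Compressed sensing (CS) estimates a signal $x\in\mathbb R^n$ from measurements $y=\mathcal A(x)\in\mathbb R^m$, with $m\ll n$, by using a prior on $x$. Bora et al. [1] took the prior to be the range of a generator. Killedar, Pokala and Seelamantula [2] combined this prior with sparsity:

$$x=G(z),\qquad z\in\mathbb R^k,\qquad \|z\|_0\le s. \tag{1}$$

Here $G$ acts as a nonlinear dictionary, and the signals fill a union of $\binom ks$ submanifolds. Their method, sparsity-driven latent space sampling (SDLSS), builds on deep compressed sensing [3]. It trains the generator on a measurement loss with an $\ell_0$ penalty. They observed that an intermediate sparsity level works best and that sparsity reduces the overlap between features. Their theory assumes a known generator, and they left the choice of the sparsity level open.

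In this paper, we ask what such training recovers. Suppose a learned generator $\hat G:\mathbb R^{\hat k}\to\mathbb R^n$ and a code $w$ satisfy

$$\mathbb E\|G(z)-\hat G(w)\|^2\le\varepsilon s, \tag{2}$$

$$\mathbb E\|w\|_0\le(1+\varepsilon)s. \tag{3}$$

Must the coordinates of $w$ correspond to those of $z$?

A training set of polynomial size misses almost all of the submanifolds when $s$ is large. It can therefore certify only a small *average* error, as in (2). A uniqueness theorem that needs an exact fit, or a good fit on every submanifold, does not apply. We show that, for well-conditioned generators, a small constant $\varepsilon$ is enough in every dimension.

## 2 Prior Art

For linear generators, the question is the identifiability of dictionary learning. Uniqueness was proved in [4, 5] and stability in [6]. Polynomial sample bounds are known for square [7] and overcomplete [8] dictionaries. Nelson et al. [9] recently proved near-identifiability of sparse autoencoders with linear decoders. Our overall plan comes from [4–6]: first match subspaces, then show that the induced map between supports is a relabeling.

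Nonlinear generators with independent latents are not identifiable in general [10]. Positive results assume piecewise affine maps [11], sparse Jacobians [12] or class labels [13]. Barin-Pacela et al. [14] identify quantized factors from discontinuities of the exact density.

Two works are closest to ours. Xu et al. [15] use a sparsity constraint like (3), together with exact reconstruction. They treat injective linear generators, and also piecewise linear ones when the latents are Gaussian and the samples are already grouped by support. They also show that amplitudes cannot be identified under general nonlinear mixing, which is why we aim at supports. Buchholz and Schölkopf [16] point out that exact identifiability can be fragile. They prove a robust result for mixing maps close to local isometries, with dimension-dependent constants and without a finite-sample analysis.

### 2.1 Motivation and Contribution

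The setting of [2] calls for a guarantee that is unsupervised, nonlinear, overcomplete and stable under a constant average error. To our knowledge, none was available. Under the assumptions of Section 3, we obtain the following.

1. **Sparsity level.** A fit as in (2) requires mean sparsity close to $s$ or larger. This answers the question of [2] within our model.
2. **Features.** A fit that also satisfies (3) recovers the active features (Theorem 1). The learned latent dimension is arbitrary. The code may come from any procedure, including a discontinuous or randomized one.
3. **Sample complexity.** Penalized empirical risk minimization achieves both goals. For independent activations and fixed conditioning and accuracy, it needs only polynomially many samples, even for nonparametric generators (Theorem 2).

The proof rests on a difference of scales. A latent move of relative size $\theta$ can switch a fraction $\theta$ of the features, whereas curvature can imitate at most a fraction of order $\theta^2$. The number of switched features is therefore nearly independent of the parametrization.

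We borrow several tools: commutator estimates [17], linearity testing [18], the principle that nearly linear Boolean functions are simple [19], and low-degree approximation [20]. The versions we need are proved in the supplementary document.

## 3 Signal Models

Let $\Sigma_r$ be the set of vectors with at most $r$ nonzero entries, in the dimension given by the context. For a matrix $M$, let $M_I$ be the submatrix with columns in $I$, and let $\|M\|_8$ be the Schatten 8-norm. The letter $C$ denotes absolute constants. We fix $L\ge2$, and the symbols $\lesssim$ and $O(\cdot)$ hide factors $CL^C$.

### 3.1 Sparse Latent Vectors

**Definition 1.** Let the *context* $c$ be a standard Gaussian vector of any dimension. For $i\in[k]$, let $p_i(c)$ satisfy

$$0<\bar p_i/L\le p_i(c)\le\bar p_i\le\tfrac14,\qquad \log p_i \text{ is } L\text{-Lipschitz}.$$

Given $c$, draw independent $b_i\sim\mathrm{Bernoulli}(p_i(c))$ and $g_i\sim\mathcal N(0,1)$, and set $z_i=b_ig_i$. Denote the law of $z$ by $\mu^\circ$, and put $s=\mathbb E_{\mu^\circ}\|z\|_0$. The *latent law* $\mu$ is $\mu^\circ$ conditioned on $z\in\Sigma_r$.

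Constant functions $p_i$ give *independent activations*. This is the Bernoulli–Gaussian model of dictionary learning, with unequal feature frequencies allowed. A correlated example is $p_i(c)=\bar p_iL^{-\mathrm{sigmoid}(\langle a_i,c\rangle)}$, for arbitrary unit vectors $a_i$. The integer $r$ is only a loose upper bound on the sparsity.

### 3.2 Regular Unions of Submanifolds

A *generator* is a continuous map of the form $H(u)=H_{\iota(u)}(u)$, where $\iota$ is a Borel choice among finitely many $C^1$ maps. Its Jacobian is $J_H(u)=\nabla H_{\iota(u)}(u)$. This covers smooth networks and piecewise linear networks.

**Definition 2.** A generator is $(r,L,\kappa)$-*regular* if, for all $u,v\in\Sigma_{12r}$ and all $|I|\le12r$,

- **(R1)** $L^{-1}\|u-v\|\le\|H(u)-H(v)\|\le L\|u-v\|$;
- **(R2)** $L^{-1}\|v\|\le\|J_H(u)v\|\le L\|v\|$;
- **(R3)** $\|(J_H(u)-J_H(v))_I\|_8^8\le L^8(\|u-v\|^2+\kappa)$.

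For a linear map, this is a restricted isometry condition with arbitrary distortion. In particular, $k$ may greatly exceed $n$. The Schatten norm and the slack $\kappa$ accommodate activations with kinks.

**Proposition 1.**

(i) *Consider a depth-$d$ network whose activation satisfies $B^{-1}\le\sigma'\le B$, with $\sigma'$ being $B$-Lipschitz. Suppose $B^{-1}\|v\|\le\|W_lv\|\le B\|v\|$ for all $v\in\Sigma_{24r}$ when $l=1$, and for all $v$ when $l>1$. Then the network is $(r,(2B)^{Cd},0)$-regular.*

(ii) *Let $G$ be a depth-$d$ leaky ReLU network of slope $\alpha\in(0,1)$, applied to $(u,\sqrt r)$ and with no other biases. Let layer $l$ have width $h_l\le h$ and independent $\mathcal N(0,1/h_l)$ weights. Let $A$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. Put $\Lambda=rd\log(2kh)$ and let $0<\kappa\le r$. If*

$$m\ge C\Lambda\qquad\text{and}\qquad\min_l h_l\ge C\Lambda r/\kappa,$$

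*then $G$ and $AG$ are $(r,(C/\alpha)^{Cd},\kappa)$-regular with probability at least $1-e^{-\Lambda}$.*

From now on, $G$ denotes the map from the latent vector to whatever is observed. It may include a linear or nonlinear sensing operator, provided that the composition is regular. For the networks in (ii) with $r\le Cs$, one fixed matrix with $Csd\log(2kh)$ rows is enough.

## 4 Sparsity-Driven Learning

For a regular generator $H$, define

$$\mathcal L_H(x)=\min_{w\in\Sigma_r}\left\{\varepsilon^{-1}\|x-H(w)\|^2+\|w\|_0\right\}. \tag{4}$$

The minimum is attained, by (R1). This is the generator loss of [2], with the residual squared and weighted. Given samples $x_1,\dots,x_N$ and a class $\mathcal G$ of regular generators, the learner chooses

$$\hat G\in\arg\min_{H\in\mathcal G}\ \sum_{j=1}^N\mathcal L_H(x_j). \tag{5}$$

It encodes a new observation by a measurably chosen minimizer $w$ in (4). Regularity replaces the set-restricted eigenvalue constraint of [2], and is a stronger requirement. The sparsity level $s$ does not appear in (4) or (5).

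## 5 Identifiability and Sample Complexity Results

Throughout this section, $G$ and $\hat G$ are $(r,L,\kappa)$-regular, and

$$0<\varepsilon\le\tfrac12,\qquad r\ge2\sum_i\bar p_i+\log_2(1/\varepsilon),\qquad\kappa\le\varepsilon s. \tag{6}$$

The code $w\in\Sigma_r$ is any random vector jointly distributed with $z\sim\mu$. Write $S=\operatorname{supp}z$ and $T=\operatorname{supp}w$. A *relabeling* is an injection $\pi:[k]\to[\hat k+k]$. Labels above $\hat k$ never occur in $T$, so a feature sent there counts as missed.

The four lemmas are stated under $\mu^\circ$, with $w=0$ when $|S|>r$. This extension preserves (3), and it preserves (2) for the restricted expectation $\mathbb E_rX=\mathbb E[X\mathbf 1_{|S|\le r}]$. Markov's inequality for $2^{|S|}$ and $2^{|S\setminus\{i\}|}$, given $c$, shows that

$$\mathbb P(|S|>r)\le\varepsilon,\qquad\mathbb E\big[|S|\mathbf 1_{|S|>r}\big]\le\varepsilon s. \tag{7}$$

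The first lemma says that a small reconstruction error aligns tangent spaces.

**Lemma 1.** *Assume (2). There are a $3L^2$-Lipschitz map $F:\Sigma_r\subset\mathbb R^k\to\Sigma_{2r}\subset\mathbb R^{\hat k}$ and, on an enlarged probability space, a random vector $a$ supported in $S$, such that*

$$\mathbb E_r\|z-a\|^2+\mathbb E_r\|(I-\hat P)P\|_F^2\lesssim\varepsilon^{1/15}s.$$

*Here $P$ and $\hat P$ are the orthogonal projections onto the ranges of $J_G(a)_S$ and $J_{\hat G}(F(a))_T$.*

The second says that, between nearby signals, the two models switch nearly the same number of features.

**Lemma 2.** *Assume (2) and (3). There are a constant $1\le K\lesssim1$ and a random variable $D\ge0$, with $\mathbb ED\lesssim\varepsilon^{1/15}s$, such that any two outcomes satisfy*

$$\big||S|-|T|\big|\le D,\qquad\big||S\setminus S'|-|T\setminus T'|\big|\le K\big(\|z-z'\|^2+D+D'\big). \tag{8}$$

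The remaining lemmas use only (8), and no other property of the generators.

**Lemma 3.** *Suppose the activations are independent, (8) holds, and $\mathbb ED\le\delta s$ with $0<\delta\le1$. Then some relabeling satisfies $\mathbb E|T\triangle\pi(S)|\lesssim\delta^{1/12}s$.*

**Lemma 4.** *In the general model of Definition 1, suppose (8) holds and $\mathbb ED\lesssim\delta s$ with $0<\delta\le1$. Then some relabeling, independent of the context, satisfies $\mathbb E|T\triangle\pi(S)|\lesssim\delta^{1/24}s$.*

**Theorem 1.** *Let $z\sim\mu$, let $G$ and $\hat G$ be $(r,L,\kappa)$-regular, and assume (6). Put $\eta=CL^C\varepsilon^{1/360}$. Every random code $w\in\Sigma_r$ that satisfies (2) has*

$$\mathbb E\|w\|_0\ge(1-\eta)s.$$

*If it also satisfies (3), then there is a deterministic relabeling $\pi$ with*

$$\mathbb E\big|\operatorname{supp}w\ \triangle\ \pi(\operatorname{supp}z)\big|\le\eta s.$$

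*The constant $C$ is absolute. In particular, $\eta$ does not depend on $n$, $k$, $\hat k$, $s$ or $r$.*

*Proof.* When $|S|\le r$, we have $\|(I-\hat P)P\|_F^2=|S|-\operatorname{tr}(P\hat P)\ge|S|-|T|$. Lemma 1 and (7) then give the first claim under $\mu^\circ$. Lemmas 2 and 4, with $\delta=\varepsilon^{1/15}$, give the second. Returning to $\mu$ does not decrease $\mathbb E|T|$, and at most doubles the mean of a nonnegative variable. ∎

**Theorem 2.** *Assume (6) with $\varepsilon\le1/8$, and let $0<\beta<1$. Suppose that $G$ and all members of $\mathcal G$ are $(r,L,\kappa)$-regular and have norm at most $L\sqrt r$ at the origin. Let $x_j=G(z_j)$, with independent $z_j\sim\mu$.*

(i) *Suppose $\mathcal G$ is finite and contains some $G^\circ$ with $\mathbb E\|G(z)-G^\circ(z)\|^2\le\varepsilon^2s$. If*

$$N\ge CL^4\varepsilon^{-4}(r/s)^2\log(2|\mathcal G|/\beta),$$

*then, with probability at least $1-\beta$, every minimizer of (5) admits a relabeling $\pi$ such that, on a fresh sample,*

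$$\big|\mathbb E\|w\|_0-s\big|\le\eta s,\qquad\mathbb E|T\triangle\pi(S)|\le\eta s,\qquad \eta=CL^C\varepsilon^{1/360}.$$

(ii) *There is a class $\mathcal G$, depending only on $(n,k,r,L,\kappa,\varepsilon)$, for which the same conclusion holds for every such $G$ and every law with independent activations, $s\ge1$ and (6), once*

$$N\ge nr^3k^{CL^2/\varepsilon^2}\log(2/\beta).$$

For networks, part (i) requires a number of samples linear in the number of bits that store the weights. In part (ii), the exponent of $k$ does not depend on $s$.

## 6 Role of the Assumptions

In the following examples, the activations are independent with $p_i=1/4$. The reconstruction is exact, and $r$ exceeds both latent dimensions.

**The sparsity budget is needed.** Let $G$ be the identity, and let $\hat G$ rotate disjoint pairs of coordinates by $45^\circ$. Then $\mathbb E\|w\|_0=7s/4$. The learned support does not reveal which member of a pair is active.

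**Condition (R3) is needed.** Let $G$ send each $z_i$ to $(z_i,0)$. Let $\hat G$ act on pairs by

$$(w_1,w_2)\mapsto\big(w_1-w_2,\ 2\min(w_1,w_2)\big).$$

Conditions (R1) and (R2) hold with an absolute $L$. The positive and negative parts of each $z_i$ form an exact code of the same sparsity. Every learned coordinate is active with probability $1/8$, so every relabeling makes at least $s/2$ errors on average.

**Amplitudes must be able to approach zero.** Replace the Gaussian amplitudes by amplitudes in $[1,2]$, and let $G$ be the identity. Choose smooth, compactly supported functions with $\chi_1(0)=0$, $\chi_1=1$ on $[1,2]$, and $\chi_2=1$ on $[0,8]$. On each block of three coordinates, let $\hat G^{-1}$ fix $z_1$ and rotate $(z_2,z_3)$ through the angle $\frac\pi2\chi_1(z_1)\chi_2(z_2^2+z_3^2)$.

Then $\hat G$ is regular, with an absolute $L$ and $\kappa=0$, and $\|w\|_0=\|z\|_0$. The second learned coordinate follows feature 2 when feature 1 is off, and feature 3 when it is on. Its activation differs from zero, and from every $b_i$, with probability at least $3/32$. Every relabeling therefore makes at least $s/8$ errors on average.

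Latent sparsity was motivated in [2] by disconnected data. The last example shows that identifiability relies on the places where the submanifolds meet.

## 7 Conclusions

For regular generators and the latent laws of Definition 1, a nearly sparsest approximate fit recovers the sparsity level and the active features, with dimension-free error. This gives finite-sample guarantees for an SDLSS-type objective, including training from compressed measurements alone.

The exponent $1/360$ is not optimized and is far from practical. The value of $L$ in Proposition 1 grows exponentially with the depth. Regularity requires at least as many measurements as active features, so it does not cover the experiments of [2] with $m\ll s$. Whether (5) can be replaced by an efficient algorithm remains open.

# Supplementary Document

For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We use three standard facts.

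- **(F1)** A Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem).
- **(F2)** Let $V_\ell$ be the squared norm of the degree-$\ell$ Hermite part of a Lipschitz map $f$ of a standard Gaussian vector. For $\rho$-correlated inputs, $\mathbb E\langle f(\xi),f(\xi')\rangle=\sum_\ell\rho^\ell V_\ell$. Also, $\operatorname{Var}f\le\sum_\ell\ell V_\ell=\mathbb E\|\nabla f\|_F^2$. The first identity holds for the Walsh expansion in independent bits, when each bit is resampled with probability $1-\rho$. See [21].
- **(F3)** Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree. Hence $\nabla(H\circ f)=J_H(f)\nabla f$ almost everywhere, whenever $f$ and $H\circ f$ are Lipschitz. Also, $\nabla f_j=0$ almost everywhere on $\{f_j=0\}$.

## A Proof of Lemma 1

**A Lipschitz substitute for the code.** Let $\Pi(x)$ soft-threshold $x$ at the level $\lambda(x)=\operatorname{dist}(x,\Sigma_r)/\sqrt r$. Apart from the $r$ largest entries of $x$, at most $r$ entries exceed this level. So $\Pi$ maps into $\Sigma_{2r}$, and it fixes $\Sigma_r$. Since $\Pi(x)-\Pi(x')$ has at most $4r$ nonzero entries,

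$$\|\Pi(x)-\Pi(x')\|\le\|x-x'\|+2\sqrt r\,|\lambda(x)-\lambda(x')|\le3\|x-x'\|.$$

Use (F1) to extend the inverse of $\hat G|_{\Sigma_r}$ to an $L$-Lipschitz map $\Psi$, and put $F=\Pi\circ\Psi\circ G$. Since $w=\Pi\Psi\hat G(w)$, assumption (2) gives

$$\mathbb E_r\|F(z)-w\|^2+\mathbb E_r\|\hat G(F(z))-G(z)\|^2\lesssim\varepsilon s. \tag{9}$$

**Localization.** Set $t=\varepsilon^{2/5}$. Let $\zeta$ be a fresh standard Gaussian vector on $\mathbb R^S$, and put $\xi=tz-\sqrt{1-t^2}\,\zeta$ and $a=z-t\xi$. Given $(S,a)$, the vector $\xi$ is standard Gaussian on $\mathbb R^S$. Moreover, $\mathbb E_r\|z-a\|^2\le t^2s$.

All variances and Hermite expansions below are conditional on $(S,a)$. Define

$$f(\xi)=F(a+t\xi),\quad J=J_G(a)_S,\quad\hat J=J_{\hat G}(F(a)),\quad Y(\xi)=\hat Jf(\xi)-tJ\xi.$$

Then

$$Y=\big[G(a+t\xi)-tJ\xi\big]-\big[\hat G(f)-\hat Jf\big]+\big[\hat G(F(z))-G(z)\big].$$

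By (F3), the first two brackets have derivatives $tM_1$ and $tM_2$ in $\xi$, where

$$M_1=(J_G(z)-J_G(a))_S,\qquad M_2=\big(J_{\hat G}(F(z))-\hat J\big)\,\nabla(F|_{\mathbb R^S})(z).$$

Almost everywhere, the last factor has at most $2r$ nonzero rows and operator norm at most $3L^2$. Thus (R3) gives $\|M_i\|_8^8\lesssim t^2\|\xi\|^2+\kappa$. Each $M_i$ has rank at most $|S|$, and $\kappa\le t^2s$. By Hölder's inequality,

$$\mathbb E_r\|M_i\|_F^2\le(\mathbb E|S|)^{3/4}\big(\mathbb E_r\|M_i\|_8^8\big)^{1/4}\lesssim t^{1/2}s.$$

Since $t^{5/2}=\varepsilon$, (F2) and (9) yield

$$\mathbb E_r\operatorname{Var}Y\lesssim\varepsilon s. \tag{10}$$

**The map $f$ is nearly affine.** Take jointly Gaussian standard vectors $\xi_1,\xi_2,\xi_3$ with pairwise correlation $-1/2$, so that their sum is zero. Take an independent copy $\xi_1',\xi_2',\xi_3'$ of this triple. The vector $v=\sum_l(f(\xi_l)-f(\xi_l'))$ lies in $\Sigma_{12r}$, and

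$$\hat Jv=\sum_l\big(Y(\xi_l)-Y(\xi_l')\big).$$

By (R2) and (10), $\mathbb E_r\|v\|^2\lesssim\varepsilon s$. On the other hand, if $V_\ell$ are the Hermite weights of $f$, then

$$\mathbb E\big[\|v\|^2\mid S,a\big]=2\sum_{\ell\ge1}\big(3+6(-\tfrac12)^\ell\big)V_\ell\ge4\sum_{\ell\ge2}V_\ell.$$

Write $f=f_0+tB\xi+e(\xi)$, where $e$ is the part of degree at least two. We have shown that $\mathbb E_r\|e\|^2\lesssim\varepsilon s$. Also $\|B\|_F^2\lesssim|S|$, because $F$ is Lipschitz. By (9), the residual $u=w-f_0-tB\xi$ satisfies $\mathbb E_r\|u\|^2\lesssim\varepsilon s$.

**Inactive coordinates carry little derivative.** Let $B^j$ be row $j$ of $B$, and put $\delta=\varepsilon^{1/15}$. For $j\notin T$ we have $|f_{0,j}+tB^j\xi|=|u_j|$. Hence

$$\|B^j\|^2\mathbf 1_{j\notin T}\le\|B^j\|^2\,\mathbf 1\big\{|f_{0,j}+tB^j\xi|\le\delta t\|B^j\|\big\}+\frac{u_j^2}{\delta^2t^2}.$$

If $B^j\ne0$, the event in braces has conditional probability at most $\delta$. Since $\varepsilon/t^2=\delta^3$,

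$$\mathbb E_r\sum_{j\notin T}\|B^j\|^2\lesssim\delta s. \tag{11}$$

**Tangent spaces.** Draw fresh independent standard Gaussians $\xi',\xi''$ on $\mathbb R^S$. Let $v'$ be $f(\xi')-f(\xi'')$ with its entries in $T$ set to zero. Then $v'\in\Sigma_{4r}$. By (11) and the bound on $e$, we have $\mathbb E_r\|v'\|^2\lesssim t^2\delta s$. Furthermore,

$$t(I-\hat P)J(\xi'-\xi'')=(I-\hat P)\big(\hat Jv'-Y(\xi')+Y(\xi'')\big).$$

Taking mean squares and using (R2) and (10) gives $\mathbb E_r\|(I-\hat P)J\|_F^2\lesssim\delta s$. Finally, $P=JJ^+$ and $\|J^+\|\le L$. ∎

## B Proof of Lemma 2

Set $D=\|P-\hat P\|_F^2+\|z-a\|^2+\kappa$ when $|S|\le r$, and $D=|S|$ otherwise. We have

$$\|P-\hat P\|_F^2=|S|+|T|-2\operatorname{tr}(P\hat P)=|T|-|S|+2\|(I-\hat P)P\|_F^2.$$

The middle expression gives $\big||S|-|T|\big|\le D$. The last one, together with (3), (7) and Lemma 1, gives the bound on $\mathbb ED$.

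Consider two outcomes. If $|S|>r$ or $|S'|>r$, then $|S\setminus S'|$ and $|T\setminus T'|$ are both at most $D+D'$, and we are done.

Otherwise, let $Q$ and $\hat Q$ project onto the ranges of $J_G(a)_{S'}$ and $J_{\hat G}(F(a))_{T'}$. Put

$$M=(I-Q)P,\qquad\hat M=(I-\hat Q)\hat P.$$

We claim that $M$ has rank $|S\setminus S'|$, and that its nonzero singular values are at least $L^{-2}$. Indeed, $M$ vanishes on $\ker P$ and on the range $E_0$ of $J_G(a)_{S\cap S'}$. Let $x=J_G(a)v$ be orthogonal to $E_0$, with $v$ supported in $S$. By (R2),

$$\|x\|=\operatorname{dist}(x,E_0)\le L\|v_{S\setminus S'}\|,\qquad\|Mx\|=\operatorname{dist}(x,\operatorname{range}Q)\ge L^{-1}\|v_{S\setminus S'}\|.$$

This proves the claim. The same statement holds for $\hat M$ and $|T\setminus T'|$.

If the two ranks differ by $j$, then the kernel of one matrix meets the row space of the other in dimension at least $j$. So $M-\hat M$ has $j$ singular values of size at least $L^{-2}$, and $j\le L^{16}\|M-\hat M\|_8^8$. Moreover,

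$$\|M-\hat M\|_8\le\|P-\hat P\|_8+\|P'-\hat P'\|_8+\|Q-P'\|_8+\|\hat Q-\hat P'\|_8.$$

A difference of orthogonal projections has operator norm at most one. The eighth powers of the first two terms are therefore at most $D$ and $D'$.

For the other two terms, let $X,Y$ have full column rank and singular values at least $1/L$. Their range projections satisfy $(I-P_Y)P_X=(I-P_Y)(X-Y)X^+$, and symmetrically. Hence $\|P_X-P_Y\|_8\le2L\|X-Y\|_8$. By (R3) and the Lipschitz bound on $F$, the eighth powers of the last two terms are

$$\lesssim\|a-a'\|^2+\kappa\lesssim\|z-z'\|^2+D+D'.\qquad∎$$

## C Proof of Lemma 3

Given any coupled copies of $z$, we attach $(T,D)$ to each copy by sampling independently from its conditional law. Then (8) applies to every pair of copies. Put $v_i=p_i(1-p_i)$ and $v=\sum_iv_i$.

**Step 1: $T$ is nearly a function of $S$.** Given $S$, let $z,\tilde z$ be independent standard Gaussians on $\mathbb R^S$. Define

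$$z^l=\cos\big(\tfrac{\pi l}{2q}\big)z+\sin\big(\tfrac{\pi l}{2q}\big)\tilde z,\qquad 0\le l\le q.$$

Each $z^l$ has law $\mu^\circ$ and, almost surely, support $S$. Applying (8) to consecutive points, in both orders, gives $\mathbb E|T^0\triangle T^q|\lesssim s/q+q\delta s$. Take $q=\lceil\delta^{-1/2}\rceil$.

The sets $T^0$ and $T^q$ are independent given $S$. Fixing the best value of $T^q$ for each $S$ gives a function $\tau$ with $\mathbb E|T\triangle\tau(S)|\lesssim\sqrt\delta\,s$. Consequently $\mathbb E|\tau(S)|\le s+O(\sqrt\delta\,s)$, and every coupling satisfies

$$\mathbb E\big||S\triangle S'|-|\tau(S)\triangle\tau(S')|\big|\le2K\,\mathbb E\|z-z'\|^2+O(\sqrt\delta\,s). \tag{12}$$

Let $\phi(b)\in\{0,1\}^{\hat k}$ be the indicator vector of $\tau(S)$, and let $V_\ell$ be its Walsh weights.

**Step 2: $\phi$ is nearly affine.** For $0<\vartheta\le3/4$, choose $\lambda$ with $\mathbb P(|g_i|\le\lambda)=\vartheta$. Then $\lambda\le2\vartheta$. Resample $b_i$ exactly when $|g_i|\le\lambda$, and keep $g$ unchanged.

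Given $g$, the new bits $b'$ have the original product law. So $z'=(b_i'g_i)_i$ has law $\mu^\circ$. After averaging over $g$, each bit is resampled independently with probability $\vartheta$. Also,

$$\mathbb E|S\triangle S'|=2\vartheta v,\qquad\|z-z'\|^2\le4\vartheta^2|S\triangle S'|.$$

By (12) and (F2),

$$\sum_\ell\big(1-(1-\vartheta)^\ell\big)V_\ell=\vartheta v+O\big((\vartheta^3+\sqrt\delta)s\big). \tag{13}$$

Let $\theta=\delta^{1/6}/2$ and $x_\ell=1-(1-\theta)^\ell$. Multiply (13) at $\vartheta=\theta$ by $2-\theta$, and subtract (13) at $\vartheta=2\theta-\theta^2$. The main terms cancel, leaving

$$\sum_\ell x_\ell(x_\ell-\theta)V_\ell=O(\theta^3s).$$

The coefficient is zero for $\ell\le1$ and at least $3\theta^2/4$ for $\ell\ge2$. Using (13) once more for $V_1$, we obtain

$$\sum_{\ell\ge2}V_\ell\lesssim\theta s,\qquad V_1\le v+O(\theta s). \tag{14}$$

**Step 3: the coefficients are nearly integers.** Write

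$$\phi_j=\mathbb E\phi_j+\sum_iM_{ji}(b_i-p_i)+e_j,$$

where $e_j$ has degree at least two. Put $\nu_j=\mathbb Ee_j^2$, and let $Z_{ji}$ be an integer nearest to $M_{ji}$.

For an independent copy $\tilde b$, the variable $X=\sum_iM_{ji}(b_i-\tilde b_i)$ satisfies $\mathbb E\operatorname{dist}(X,\mathbb Z)^2\le2\nu_j$. Therefore

$$1-4\pi^2\nu_j\le\mathbb E\cos2\pi X=\prod_i\big(1-4v_i\sin^2\pi M_{ji}\big)\le\exp\Big(-16\sum_iv_i(M_{ji}-Z_{ji})^2\Big).$$

If $\nu_j\le1/(8\pi^2)$, this gives $\sum_iv_i(M_{ji}-Z_{ji})^2\le C\nu_j$. The same bound holds for larger $\nu_j$, because the sum is at most $\sum_iv_iM_{ji}^2\le\operatorname{Var}\phi_j\le1/4$.

Let $Z_i$ be column $i$ of $Z$. Summing over $j$, and using (14) and the triangle inequality, gives

$$\mathbb E\|\phi-\mathbb E\phi-Z(b-p)\|^2\lesssim\theta s,\qquad\sum_iv_i\|Z_i\|^2\le v+O(\sqrt\theta\,s). \tag{15}$$

**Step 4: few columns vanish or repeat.** Group the indices with nonzero columns into classes of equal columns. Order each class by decreasing $p_i$. Pair its first index with its second, its third with its fourth, and so on. Let $I$ consist of the first index of every class.

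Put $\lambda_0=1/(2\sqrt K)$. We construct a coupling by the following independent moves, leaving all other coordinates unchanged.

- If $Z_i=0$, resample $b_i$ when $|g_i|\le\lambda_0$.
- For a pair with $p_i\ge p_{i'}$, consider the events $\{z_i=0,\ 0<|z_{i'}|\le\lambda_0\}$ and $\{z_{i'}=0,\ 0<|z_i|\le\lambda'\}$. Choose $\lambda'\le\lambda_0$ so that their probabilities are equal. When one occurs, redraw the pair from its law conditioned on the other.

These moves preserve $\mu^\circ$. They satisfy $Zb=Zb'$ and $\|z-z'\|^2\le\lambda_0^2|S\triangle S'|$.

By (15), $\mathbb E|\tau(S)\triangle\tau(S')|=\mathbb E\|\phi(b)-\phi(b')\|^2\lesssim\theta s$. Since $2K\lambda_0^2=1/2$, inequality (12) gives $\mathbb E|S\triangle S'|\lesssim\theta s$. A zero column contributes at least $\lambda_0p_i/C$ to this expectation, and a pair contributes at least $\lambda_0p_{i'}/C$. By the ordering within classes,

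$$\sum_{i\notin I}p_i\le\sum_{Z_i=0}p_i+2\sum_{\text{pairs}}p_{i'}\lesssim\theta s. \tag{16}$$

**Step 5: the relabeling.** Let $I_+$ and $I_-$ consist of the $i\in I$ for which $Z_i$ is a standard basis vector or its negative, respectively. Every other $i\in I$ has $\|Z_i\|^2\ge2$. Subtracting $\sum_{i\in I}v_i$ from the second bound in (15), and using (16), we get

$$\sum_{i\notin I_+\cup I_-}p_i\big(1+\|Z_i\|^2\big)\lesssim\sqrt\theta\,s. \tag{17}$$

For each row $j$, at most one $i\in I_\pm$ has $Z_{ji}=\pm1$. Let $b_j^\pm$ be its bit, or zero if there is none, and let $p_j^\pm=\mathbb Eb_j^\pm$. Put

$$X_j=\phi_j-b_j^++b_j^-,\qquad\omega_j=\operatorname{Var}X_j.$$

By (15) and (17), $\sum_j\omega_j\lesssim\sqrt\theta\,s$.

For every integer $l$, we have $\omega_j\ge\mathbb P(X_j\le l)\,\mathbb P(X_j\ge l+1)$. For $l=0$, use the events $\{\phi_j=b_j^-=0\}$ and $\{b_j^-=1,\ b_j^+=0\}$. For $l=-1$, use $\{\phi_j=b_j^-=0,\ b_j^+=1\}$ and $\{b_j^+=0\}$. This gives

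$$\omega_j\ge\tfrac34p_j^-\big(\tfrac34-\mathbb E\phi_j\big),\qquad\mathbb P(\phi_j=0,\ b_j^+=1)\le p_j^-+\tfrac43\omega_j. \tag{18}$$

If $\mathbb E\phi_j\le5/8$, the first bound gives $p_j^-\le11\omega_j$. The second then gives

$$\mathbb E\phi_j\ge p_j^++\tfrac32p_j^--30\omega_j.$$

This inequality also holds when $\mathbb E\phi_j>5/8$, because $p_j^\pm\le1/4$. Sum it over $j$. Since $\mathbb E|\tau(S)|\le s+O(\sqrt\delta\,s)$, the bound (17) implies $\sum_jp_j^-\lesssim\sqrt\theta\,s$.

For $i\in I_+$, let $\pi(i)$ be the row in which $Z_i$ is nonzero. For every other $i$, set $\pi(i)=\hat k+i$. By (17) and (18), $\mathbb E|\pi(S)\setminus\tau(S)|\lesssim\sqrt\theta\,s$. Finally,

$$|\tau(S)\triangle\pi(S)|=|\tau(S)|-|S|+2|\pi(S)\setminus\tau(S)|.$$

Step 1 and $\sqrt\theta\le\delta^{1/12}$ complete the proof. ∎

## D Proof of Lemma 4

Given $c$, the activations are independent, with mean sparsity $s(c)\in[s/L,Ls]$. Choose a relabeling $\pi_c$ that minimizes

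$$e(c)=\mathbb E\big[|T\triangle\pi_c(S)|+D\mid c\big].$$

Put $\delta(c)=\mathbb E[D\mid c]/s(c)$. Use Lemma 3 when $\delta(c)\le1$, and use $|T\triangle\pi_c(S)|\le2|S|+D$ otherwise. This gives $e(c)\lesssim(\delta(c)^{1/12}+\delta(c))s$. By Jensen's inequality, $\mathbb Ee(c)\lesssim\delta^{1/12}s$.

We compare contexts through the pseudometric

$$\rho(c,c')=\sum_i\bar p_i\,\mathbf 1\{\pi_c(i)\ne\pi_{c'}(i)\}.$$

Define $\psi(x)=0$ for $x\le0$, and by $\mathbb P(|g_1|>\psi(x))=e^{-x}$ for $x>0$. Its derivative for $x>0$ is a Gaussian Mills ratio, so $\psi$ is 2-Lipschitz. Take independent uniform variables $U_i\in(0,1)$ and independent random signs, and set

$$z_i=\pm\psi\big(\log(p_i(c)/U_i)\big).$$

Define $z'$ from $c'$ with the same uniforms and signs. These vectors have the correct conditional laws. With $\lambda_i=|\log p_i(c)-\log p_i(c')|$,

$$\mathbb E\|z-z'\|^2\le4\sum_i\bar p_i\lambda_i^2,\qquad\mathbb P(i\in S\setminus S')\le p_i(c)\lambda_i\le p_i(c)\big(\tfrac14+\lambda_i^2\big).$$

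Consider the contribution of $i$ to $\mathbb E\big[|\pi_c(S)\setminus\pi_{c'}(S')|-|S\setminus S'|\big]$. It is zero if the two relabelings agree at $i$. Otherwise, $\pi_c(i)$ has at most one preimage under $\pi_{c'}$, and the bit of that preimage is independent of $b_i$. The contribution is then at least $p_i(c)(\frac34-\frac14-\lambda_i^2)$. Hence (8) gives

$$\rho(c,c')\lesssim\sum_i\bar p_i\lambda_i^2+e(c)+e(c').$$

Join two independent contexts by the $q$-step Gaussian rotation used in Step 1 of Appendix C. By (F2), each step has $\mathbb E\lambda_i^2\le CL^2/q^2$. Independent contexts therefore satisfy

$$\mathbb E\rho(c,c')\lesssim s/q+q\delta^{1/12}s.$$

Take $q=\lceil\delta^{-1/24}\rceil$, and fix $c_*$ with $\mathbb E\rho(c,c_*)\lesssim\delta^{1/24}s$. Then $\pi=\pi_{c_*}$ satisfies $\mathbb E|T\triangle\pi(S)|\le\mathbb Ee(c)+2\,\mathbb E\rho(c,c_*)$. ∎

## E Proof of Theorem 2

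**(i)** Taking $w=0$ in (4) shows that

$$0\le\mathcal L_H(G(z))\le\varepsilon^{-1}L^2(\|z\|+2\sqrt r)^2.$$

Under $\mu$, the variable $\|z\|^2$ is stochastically dominated by $\chi_r^2$. So the loss has subexponential norm at most $CL^2r/\varepsilon$. By Bernstein's inequality [22] and a union bound, with probability at least $1-\beta$, every empirical mean loss is within $\varepsilon s$ of its expectation.

Taking $w=z$ shows that $\mathbb E\mathcal L_{G^\circ}\le(1+\varepsilon)s$. Hence $\mathbb E\mathcal L_{\hat G}\le(1+3\varepsilon)s$. Both terms in (4) are nonnegative, so (2) and (3) hold with $4\varepsilon$ in place of $\varepsilon$. Theorem 1 now applies.

**(ii)** Fix a vector $p'\in\{\frac1{4k},\frac2{4k},\dots,\frac14\}^k$ whose sum $s'$ is at least one. For every regular $H:\mathbb R^k\to\mathbb R^n$ with $\|H(0)\|\le L\sqrt r$, choose an $L$-Lipschitz extension $\tilde H$ of $H|_{\Sigma_r}$.

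Under $\mu^\circ_{p'}$, expand $\tilde H(z)$ in the product Walsh–Hermite basis in $(b,g)$. Its weights by total degree satisfy

$$\sum_\ell\ell V_\ell=\sum_i\mathbb E\Big[p_i'(1-p_i')\big\|\tilde H|_{b_i=1}-\tilde H|_{b_i=0}\big\|^2+\|\partial_{g_i}\tilde H\|^2\Big]\le2L^2s'.$$

Truncation at degree $\ell_0=\lceil512L^2/\varepsilon^2\rceil$ therefore has $L^2$ error at most $\varepsilon\sqrt{s'}/16$. The truncations lie in a ball of radius $2L\sqrt{rs'}$, in a space of dimension at most $n(2k+1)^{\ell_0}$.

Choose a maximal family of generators whose extensions are $\varepsilon\sqrt{s'}/4$-separated in $L^2$. Their truncations are $\varepsilon\sqrt{s'}/8$-separated, so volume comparison bounds the size of the family. Let $\mathcal G$ be the union of these families over all $p'$. Then

$$\log|\mathcal G|\le k\log k+n(2k+1)^{\ell_0}\log(CL\sqrt r/\varepsilon).$$

Round the true vector $p$ upward to $p'$. Then $1\le s'\le2s$, and

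$$\frac{d\mu}{d\mu^\circ_{p'}}\le2\Big(1+\frac1{3k}\Big)^k\le4.$$

By maximality, some $G^\circ\in\mathcal G$ has $\mathbb E_\mu\|G-G^\circ\|^2\le\varepsilon^2s$. Apply (i). Since $s\ge1$ forces $k\ge4$, the remaining factors in $L$ and $1/\varepsilon$ are absorbed into $k^{CL^2/\varepsilon^2}$. ∎

## F Proof of Proposition 1

**(i)** Conditions (R1) and (R2) follow layer by layer. Expand $(J_H(u)-J_H(v))_I$ as a telescoping sum over the layers. Each term contains a difference of diagonal derivative matrices, whose Frobenius norm is at most $B^{Cd}\|u-v\|$. The other factors contribute at most $B^{Cd}$ in operator norm. Now use $\|M\|_8^8\le\|M\|^6\|M\|_F^2$.

**(ii)** We use the counting method of [1, 2], applied to each layer as in [23]. Write $x_l(u)$ for the output of layer $l$, and $J_l(u)$ for its Jacobian. On each support of size $12r$, a layer splits every existing activation region into at most $(h+1)^{12r}$ regions.

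Condition on the first $l-1$ layers. There is then a family of at most $e^{C\Lambda}$ subspaces, each of dimension at most $12r+1$, such that each $x_{l-1}(u)$ and each range of $J_{l-1}(u)_I$ lies in a member. Here $u\in\Sigma_{12r}$ and $|I|\le12r$.

Put $\gamma=\sqrt{\kappa/r}$. For every sum $E$ of two members, we require the following.

1. For all $x\in E$, $\frac12\|x\|\le\|W_lx\|\le2\|x\|$.
2. For nonzero $x,x'\in E$, the activation patterns of $W_lx$ and $W_lx'$ differ on a fraction at most $\angle(x,x')/\pi+\gamma$ of the rows.
3. For every set $R$ of rows, the corresponding submatrix has norm at most $C(|R|/h_l)^{1/4}+\gamma$ on $E$.

The first property is the Gaussian singular value bound. The second is uniform convergence for a class of VC dimension at most $Cr$. The third follows from the Gaussian norm bound and a union bound over $R$, since $\sqrt{x\log(e/x)}\le Cx^{1/4}$ on $(0,1]$. These standard bounds are in [22]. Because $h_l\gamma^2\ge C\Lambda$, all three properties hold for all $E$ and $l$ with probability at least $1-e^{-\Lambda}/2$.

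The first property gives (R1), (R2) and $\|x_l(u)\|\ge(\alpha/2)^l\sqrt r$. It follows that

$$\angle\big(x_l(u),x_l(v)\big)\le\pi(4/\alpha)^l\|u-v\|/\sqrt r.$$

Let $\Gamma_l$ be the diagonal matrix of activation slopes. Then

$$J_l(u)-J_l(v)=\big(\Gamma_l(u)-\Gamma_l(v)\big)W_lJ_{l-1}(u)+\Gamma_l(v)W_l\big(J_{l-1}(u)-J_{l-1}(v)\big).$$

On the columns $I$, properties 2 and 3 bound the first term, and property 1 bounds the second. By induction,

$$\|(J_G(u)-J_G(v))_I\|\le(C/\alpha)^{Cd}\big(\|u-v\|/\sqrt r+\gamma\big)^{1/4}.$$

Raising this to the eighth power and multiplying by $12r$ gives (R3). For the final linear map $A$, only property 1 is needed. It holds with probability at least $1-e^{-\Lambda}/2$ when $m\ge C\Lambda$. ∎

## References

1. A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. ICML, 2017.
2. V. Killedar, P. K. Pokala, C. S. Seelamantula. Learning generative prior with latent space sparsity constraints. arXiv:2105.11956, 2021.
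3. Y. Wu, M. Rosca, T. Lillicrap. Deep compressed sensing. ICML, 2019.
4. M. Aharon, M. Elad, A. M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.*, 2006.
5. C. J. Hillar, F. T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory*, 2015.
6. C. J. Garfinkle, C. J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.
7. D. A. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
8. P. Awasthi, A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. FOCS, 2018.
9. W. Nelson, T. Karaletsos, F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245, 2026.
10. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
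11. B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.
12. Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. arXiv:2206.07751, 2022.
13. J. Zhou, D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851, 2026.
14. V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. CLeaR, 2024.
15. D. Xu, D. Yao, S. Lachapelle, P. Taslakian, J. von Kügelgen, F. Locatello, S. Magliacane. A sparsity principle for partially observable causal representation learning. ICML, 2024.
16. S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML, 2024.
17. P. Constantin, W. E, E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.*, 1994.
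18. M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.
19. E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.
20. N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.
21. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.
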